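# A Single-Loop Lagrangian Method with Logarithmic Complexity for Almost Every Linearly Constrained Nonconvex Composite Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a single-loop first-order method for minimizing the sum of a smooth nonconvex function and a convex function with compact domain, subject to linear constraints. On every feasible instance it finds an $\epsilon$-KKT solution in $\mathcal O(1/\epsilon^2)$ iterations. Our main result is that it is almost always exponentially faster. After any fixed Gaussian perturbation of the linear part of the objective, the expected number of iterations is $\mathcal O(\log(1/\epsilon))$. This requires no constraint qualification, error bound or Kurdyka–Łojasiewicz property, and it is optimal up to a factor $\log\log(1/\epsilon)$. The constant is polynomial in the dimension when the nonconvexity has bounded rank. For almost every linear term, the whole primal sequence converges. Under Slater's condition it converges linearly, and its limit is almost surely a strict local minimizer.

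## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\langle c,x\rangle+h(x)\quad\text{s.t.}\quad Ax=b,\tag{1}$$
where $f$ is possibly nonconvex with a Lipschitz gradient, $h$ is proper, closed and convex with compact domain, and $A\in\mathbb R^{m\times n}$ is arbitrary. The cost vector $c$ could be absorbed into $f$. We display it because our results describe how the complexity depends on it.

For this class, Kim [12] states that a single-loop Lagrangian method finds an $\epsilon$-KKT solution in $\mathcal O(1/\epsilon^2)$ iterations, and that its iterates converge under the Kurdyka–Łojasiewicz (KŁ) property. We strengthen the complexity claim. Our method keeps the bound $\mathcal O(1/\epsilon^2)$ for every $c$. For arbitrary $f,h,A,b$, however, only a null set of costs makes it need a positive power of $1/\epsilon$. Outside a null set, convergence of the primal iterates needs no KŁ assumption either.

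### 1.1. Related Work

Kong et al. [13] obtained $\mathcal O(1/\epsilon^3)$ for (1) without a constraint qualification. Under Slater's condition, Lin et al. [14] and Melo et al. [16] obtained $\tilde{\mathcal O}(1/\epsilon^{2.5})$. Zhang and Luo [27, 28] proved $\mathcal O(1/\epsilon^2)$ for a single-loop method when $h$ is the indicator of a polyhedron, and linear convergence for quadratic objectives over a box. Xu [25] applied cutting planes to the multipliers and obtained $\tilde{\mathcal O}(1/\epsilon^2)$ for a bounded number of convex inequalities under Slater's condition. Our dual update follows this last idea.

The proof in [12] uses an inequality, $\|z_{k+1}\|\le\alpha\|z_{k+1}-z_k\|$, that is not justified, and the stated bound fails for that algorithm. To see this, minimize $cx$ over $[-1,1]$ subject to $x=0$. Started from zero multipliers, the method keeps $|\lambda_k|$ below a constant $B$ that depends only on its parameters. If $c>B$ and $x_0=-1$, then $x_k=-1$ for all $k$. We use no result from [12].

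Worst-case bounds cannot be logarithmic. Liu et al. [15] and Hamaguchi et al. [10] proved lower bounds of order $1/\epsilon^2$ in high dimension. Smaller exponents are possible in fixed dimension, but the complexity is a power of $1/\epsilon$ already in the plane (Vavasis [24], Bubeck and Mikulincer [3], Hollender and Zampetakis [11]; see also [8]).

Another line of work studies convergence of the iterates. Descent methods can fail to converge on smooth functions (Absil et al. [1]). Under the KŁ property they converge, at a rate governed by the KŁ exponent (Attouch and Bolte [2]). Generic nondegeneracy is known for sufficiently smooth nonlinear programs (Spingarn and Rockafellar [23]) and for semialgebraic problems (Drusvyatskiy et al. [5]). A first-order version holds for convex and lower-$C^2$ functions (Drusvyatskiy and Lewis [6]). Davis and Drusvyatskiy [4] showed that proximal methods avoid saddle points on generic semialgebraic weakly convex problems. These are the closest precedents for our convergence theorem. To our knowledge, no logarithmic bound was available for general $f$ and $h$.

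### 1.2. Contributions

- We prove a smoothed complexity bound in the sense of Spielman and Teng [22]. Let $L$ be the Lipschitz constant of $\nabla f$, $D$ the diameter of $\operatorname{dom}h$, and $r\le n$ the rank of nonconvexity (Definition 2). If $c\sim\mathcal N(0,\sigma^2I)$ with $\sigma\le LD$, the expected number of iterations is
$$\mathcal O\big(m^2\log(2m)\,n^2\,(CLD/\sigma)^{r+1}\log(1/\epsilon)\big),$$
where $C$ is an absolute constant (Theorem 2). The constraints are not perturbed, and Lagrange multipliers need not exist.
- The costs for which the method needs more than $\epsilon^{-a}$ iterations form a set of Hausdorff dimension at most $n-a$ (Theorem 3).
- For almost every $c$, the whole primal sequence converges. Under Slater's condition it converges linearly, almost surely to a strict local minimizer (Theorem 4). Neither semialgebraicity nor second derivatives are assumed.
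- Every first-order method needs $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ evaluations in the smoothed model (Theorem 5).

### 1.3. Outline of the paper

Section 2 fixes definitions and assumptions. Section 3 describes the method, and Section 4 analyzes it. Section 5 proves the lower bound.

## 2. Preliminaries

Norms are Euclidean, and $\operatorname{prox}_g(z)=\operatorname{argmin}_y\{g(y)+\frac12\|y-z\|^2\}$. We write $|V|$ for the outer Lebesgue measure of $V\subseteq\mathbb R$. The letter $C$ denotes absolute constants, and $\kappa:=m^2\log(2m)$.

**Assumption 1 (Feasibility).** Some point of $\operatorname{dom}h$ satisfies $Ax=b$.

**Assumption 2 (Smoothness).** The function $f$ is differentiable, and $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}h$.

**Assumption 3 (Bounded domain).** The set $\operatorname{dom}h$ is compact with diameter at most $D$.

These assumptions hold throughout. They are those of [12], with the existence of a KKT solution weakened to feasibility. By *Slater's condition*, assumed only where stated, we mean $b\in\operatorname{ri}(A\operatorname{dom}h)$. It holds for almost every feasible $b$ and does not require $A$ to be surjective.

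**Definition 1 ($\epsilon$-KKT solution).** A pair $(x,\lambda)$ is an $\epsilon$-KKT solution if
$$\operatorname{dist}\big(0,\nabla f(x)+c+\partial h(x)+A^\top\lambda\big)\le\epsilon,\qquad\|Ax-b\|\le\epsilon .$$

**Definition 2 (Rank of nonconvexity).** The number $r$ is the smallest rank of an orthogonal projector $\Pi$ such that $f+\frac L2\|\Pi\cdot\|^2$ is convex on $\operatorname{dom}h$.

We always have $r\le n$. For quadratic $f$, $r$ is at most the number of negative eigenvalues of the Hessian. We also use the finite quantity
$$\Delta(c):=\min\{F(x):Ax=b\}-\min F .$$

After rescaling the variable, the objective and the constraint, **we assume $L=D=1$ and $\|A\|\le1$.** In the original units, $\epsilon$, $\sigma$ and $\Delta$ below stand for $\epsilon/(D\max\{L,\|A\|\})$, $\sigma/(LD)$ and $\Delta/(LD^2)$. Note that $\Delta(c)\le\Delta(0)+\|c\|$.

## 3. Proximal Lagrangian Method

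### 3.1. Proximal Lagrangian

For $0<R<\infty$ let $g_R:=h+R\|A\cdot-b\|$, and let $g_\infty$ be $h$ plus the indicator of $\{Ax=b\}$. For $R\le\infty$ define
$$F_R:=f+\langle c,\cdot\rangle+g_R,\qquad P_R:=\operatorname{prox}_{g_R},\qquad\theta_R(z):=\min_y\{g_R(y)+\tfrac12\|y-z\|^2\}.$$
The gradient step $Q(x):=x-\nabla f(x)-c$ is 2-Lipschitz on $\operatorname{dom}h$. The analysis uses the normal map of Robinson [21] and a merit function of the type used by Ouyang and Milzarek [19]:
$$G_R(z):=z-Q(P_Rz),\qquad W_R(z):=F_R(P_Rz)+\tfrac1{16}\|G_R(z)\|^2 .$$
Since $G_R=(I-P_R)+\nabla f\circ P_R+c$, the map $G_R$ is 2-Lipschitz and $G_R-c$ does not depend on $c$. Moreover,
$$G_R(z)\in\nabla f(P_Rz)+c+\partial g_R(P_Rz).\tag{2}$$

The method never evaluates $P_R$. It works with the dual function of the proximal Lagrangian,
$$d(z,\lambda):=\min_y\{h(y)+\langle\lambda,Ay-b\rangle+\tfrac12\|y-z\|^2\},$$
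whose minimizer is $y(z,\lambda)=\operatorname{prox}_h(z-A^\top\lambda)$. The function $d(z,\cdot)$ is concave, and its gradient $Ay(z,\lambda)-b$ has norm at most 1. For finite $R$, the minimax theorem gives $\theta_R(z)=\max_{\|\lambda\|\le R}d(z,\lambda)$. Let $\Gamma(z,\lambda):=\theta_R(z)-d(z,\lambda)$ be the dual gap.

**Lemma 1.** If $\|\lambda\|\le R$, then $\|y(z,\lambda)-P_Rz\|\le\sqrt{2\Gamma(z,\lambda)}$, and $\sqrt{2\Gamma(\cdot,\lambda)}$ is 1-Lipschitz.

*Proof.* The function minimized in the definition of $d$ is 1-strongly convex, and its value at $P_Rz$ is at most $\theta_R(z)$. This gives the first claim. The function $\theta_R$ has the 1-Lipschitz gradient $z-P_Rz$, while $d(\cdot,\lambda)$ is convex with gradient $z-y(z,\lambda)$. Hence
$$\Gamma(z',\lambda)\le\Gamma(z,\lambda)+\langle y(z,\lambda)-P_Rz,z'-z\rangle+\tfrac12\|z'-z\|^2\le\tfrac12\big(\sqrt{2\Gamma(z,\lambda)}+\|z'-z\|\big)^2.\qquad\square$$

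### 3.2. Algorithm

The method maintains a proximal center $z$, a tolerance $\eta$, a radius $R$, and an ellipsoid
$$E=\{\lambda:(\lambda-\mu)^\top H^{-1}(\lambda-\mu)\le1\}.$$
Put $\tau:=1/(2m)$. Each occurrence of $\xi$ is a fresh uniform point of the unit ball of $\mathbb R^n$.

**Algorithm 1.** Choose $x_0\in\operatorname{dom}h$. Set $z=Q(x_0)+\xi$, $\lambda_0=\mu=0$, $\eta=1$, $R=4$ and $H=R^2I$. For $k=0,1,2,\dots$:

1. Compute $y=\operatorname{prox}_h(z-A^\top\mu)$. Let $u=Ay-b$ if $\|\mu\|\le R$, and $u=-\mu$ otherwise. Let $\omega=\sqrt{u^\top Hu}$.
2. *Dual step.* If $\|\mu\|>R$ or $\omega>\eta^2/2$, keep $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)$ and set
$$\mu\leftarrow\mu+\frac{\tau(1-\tau)}{2(1+\tau)}\,\frac{Hu}{\omega},\qquad H\leftarrow\Big(1+\frac{5\tau^2}4\Big)\Big(H-\frac{\tau}{1+\tau}\,\frac{Huu^\top H}{\omega^2}\Big).$$
3. *Primal step.* Otherwise set $(x_{k+1},\lambda_{k+1})=(y,\mu)$ and $t=\|z-Q(y)\|$, and do one of the following.
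   - *Move*, if $t>100\eta$. Set $z\leftarrow Q(y)+t\xi/10$ and $H\leftarrow(6mt^2/\eta^2)^2H$, and then $\eta\leftarrow t/100$.
   - *Contraction*, if $t\le100\eta$. Set $\eta\leftarrow\eta/2$. If now $\eta^2R<1$, set $R\leftarrow R^2$, and then $\mu\leftarrow0$ and $H\leftarrow R^2I$.

An iteration uses one proximal map, at most one gradient, one product with each of $A$ and $A^\top$, and $\mathcal O(n+m^2)$ further operations. The method needs no function values and does not know $\epsilon$, $r$ or $\sigma$. The randomness of $\xi$ is used only in Theorem 4(c). Everything else holds for arbitrary choices of $\xi$ in the unit ball.

The iterations with $R=R_j:=4^{2^j}$ form *epoch* $j$, for $j\ge0$. By induction, at every iteration,
$$\|z-Q(w)\|\le3\ \text{ for all }w\in\operatorname{dom}h,\qquad R^{-1/2}\le\eta\le1.\tag{3}$$
In particular, $t\le3$ and $\|G_R(z)\|\le3$. We denote by $T(\epsilon)$ the first $k$ for which $(x_k,\lambda_k)$ is an $\epsilon$-KKT solution.

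### 3.3. Tracking the Multipliers

The dual step is a shallow-cut ellipsoid update [9, 17]. When $z$ moves, Lemma 1 lets us enlarge the ellipsoid rather than restart it.

**Lemma 2.** At every iteration, $E$ contains
$$S(z,\eta):=\{\lambda:\|\lambda\|\le R,\ \Gamma(z,\lambda)\le\tau\eta^2/2\}.$$
A dual step decreases $\log\det H$ by at least $1/(16m)$. At a primal step,
$$\|y-P_Rz\|\le\eta,\qquad\big|\,t-\|G_R(z)\|\,\big|\le2\eta.\tag{4}$$

*Proof.* The inclusion holds when an epoch starts, and halving $\eta$ preserves it.

Consider a dual step and $\lambda\in S(z,\eta)$. If $\|\mu\|>R$, then $\langle u,\lambda-\mu\rangle\ge0$. Otherwise,
$$\langle u,\lambda-\mu\rangle\ge d(z,\lambda)-d(z,\mu)\ge-\tau\eta^2/2\ge-\tau\omega .$$
Use affine coordinates $v=(v_1,v_\perp)$ in which $E$ is the unit ball and $v_1=\langle u,\lambda-\mu\rangle/\omega$. Then $-\tau\le v_1\le1$, so $\|v\|^2+\tau(v_1-1)(v_1+\tau)\le1$. Completing the square gives
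$$(1+\tau)\Big(v_1-\frac{\tau(1-\tau)}{2(1+\tau)}\Big)^2+\|v_\perp\|^2\le1+\frac{5\tau^2}4,$$
which describes the updated ellipsoid. The determinant is multiplied by
$$(1+5\tau^2/4)^m/(1+\tau)\le e^{5\tau/8-3\tau/4}=e^{-1/(16m)}.$$

At a primal step, let $\lambda^*$ maximize $d(z,\cdot)$ over the ball of radius $R$. Since $\lambda^*\in E$, we have $\Gamma(z,\mu)\le\langle u,\lambda^*-\mu\rangle\le\omega\le\eta^2/2$. Lemma 1 and the Lipschitz continuity of $Q$ give (4).

Finally, consider a move to $(z',\eta')$ and let $\lambda\in S(z',\eta')$. Since $\|z'-z\|\le1.1t$, Lemma 1 gives $\sqrt{2\Gamma(z,\lambda)}\le1.2t$. Put $\chi=(1.2t)^2/(\tau\eta^2)\ge1$. By convexity of $\Gamma(z,\cdot)$, the point $\lambda'=\lambda^*+(\lambda-\lambda^*)/\chi$ lies in $S(z,\eta)\subseteq E$. Therefore
$$\lambda-\mu=\chi(\lambda'-\mu)-(\chi-1)(\lambda^*-\mu)\in2\chi(E-\mu).$$
Since $2\chi\le6mt^2/\eta^2$, the enlarged ellipsoid contains $\lambda$. $\square$

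## 4. Convergence Analysis

### 4.1. Key Properties of Algorithm 1

**Lemma 3.** For $R\le\infty$, $z\in\mathbb R^n$ and $w\in\operatorname{dom}g_R$,
$$W_R(z)\le F_R(w)+2\|z-Q(w)\|^2-\tfrac1{25}\|P_Rz-w\|^2.\tag{5}$$
If $\|z'-Q(P_Rz)\|\le\|G_R(z)\|/8$, then
$$W_R(z')\le W_R(z)-\tfrac1{32}\|G_R(z)\|^2.\tag{6}$$

*Proof.* Let $p=P_Rz$, $q=\|z-Q(w)\|$ and $s=\|p-w\|$. Add the inequality $g_R(p)\le g_R(w)+\langle z-p,p-w\rangle$ to the descent lemma for $f+\langle c,\cdot\rangle$ at $w$. This gives $F_R(p)\le F_R(w)+qs-s^2/2$. Also $\|G_R(z)\|\le q+2s$. Thus
$$W_R(z)-F_R(w)\le\tfrac1{16}q^2+\tfrac54qs-\tfrac14s^2\le2q^2-\tfrac1{25}s^2 .$$
For (6), apply (5) at $z'$ with $w=P_Rz$. $\square$

We call $\|G_R(z)\|$ the *residual* of a move from $z$. The next lemma reduces counting iterations to counting moves.

**Lemma 4.** In an epoch with radius $R$, the following hold.

(a) Every move satisfies (6) and has residual at least $0.98t>98\eta$.

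(b) At most $576/\delta^2$ moves have residual at least $\delta$, and there are at most $R$ moves in total.

(c) An initial part of the epoch containing $M$ moves has at most $C\kappa(M+\log R)$ iterations. In particular, the epoch is finite.

*Proof.* (a) By (4), $\|G_R(z)\|\ge0.98t$, and the new center satisfies
$$\|z'-Q(P_Rz)\|\le2\eta+t/10\le0.12t\le\|G_R(z)\|/8 .$$

(b) By (3) and (5), $W_R(z)$ stays in $[\min F_R,\min F_R+18]$. Now apply (a) and $\eta\ge R^{-1/2}$.

(c) At the first primal step of the epoch, $t/\eta\le3\sqrt R$. Each later primal step has a preceding one in the same epoch. If that step was a contraction, (4) gives $\|G_R(z)\|\le204\eta$. If it was a move, (4) and the Lipschitz continuity of $G_R$ give $\|G_R(z)\|\le(1.02+2.2)\cdot100\eta$. In both cases $t\le324\eta$, so a later move multiplies $\eta$ by at most 4. By (3), there are at most $2M+C\log R$ contractions.

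On the ball $B$ of radius $R$ we have $\Gamma(z,\cdot)\le2R$. Hence $S(z,\eta)$ contains $\lambda^*+\vartheta(B-\lambda^*)$, where $\vartheta=\tau\eta^2/(4R)\ge1/(8mR^2)$. By Lemma 2, $\det H\ge(\vartheta R)^{2m}$, whereas initially $\det H=R^{2m}$. The number of dual steps is therefore at most
$$32m^2\Big(\log(8mR^2)+\sum_{\text{moves}}\log(6mt^2/\eta^2)\Big)\le C\kappa(M+\log R).\qquad\square$$

**Lemma 5.** For $0<\epsilon\le1$ let
$$\eta_\epsilon:=\min\Big\{\frac{\epsilon}{100},\ \sqrt{\frac{\epsilon}{2\Delta(c)+36}}\Big\},$$
and let $k_\epsilon$ be the index of the first contraction that starts with $\eta\le\eta_\epsilon$. Then $T(\epsilon)\le k_\epsilon+1$. Every move before $k_\epsilon$ has residual at least $49\eta_\epsilon$, and every epoch completed before $k_\epsilon$ has $R_j<4/\eta_\epsilon^2$. Thus $k_\epsilon$ lies in an epoch with $2^j\le C\log(1/\eta_\epsilon)$.

*Proof.* The index exists because every epoch is finite and epoch $j$ ends with a contraction from $\eta<2R_j^{-1/2}$. Up to $k_\epsilon$ we have $\eta>\eta_\epsilon/2$, which gives the claims about moves and epochs.

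At any primal step,
$$z-Q(y)\in\nabla f(y)+c+\partial h(y)+A^\top\mu,$$
so the stationarity error is at most $t$. At $k_\epsilon$ this is at most $100\eta\le\epsilon$. Taking a solution of (1) as $w$ in (5) gives $R\|AP_Rz-b\|\le\Delta(c)+18$. By (3) and (4),
$$\|Ay-b\|\le\eta+(\Delta(c)+18)\eta^2\le\epsilon.\qquad\square$$

Lemma 4(b) compares the decrease $\delta^2/32$ with the whole range of the merit function. But a move with residual about $\delta$ can occur only at a nearly critical value. Define
$$V_{R,\delta}(c):=\big\{F_R(x)+s:\ \operatorname{dist}(0,\nabla f(x)+c+\partial g_R(x))\le\delta,\ |s|\le\delta^2\big\}.$$
Yomdin [26] bounded sets of nearly critical values using higher derivatives. Our central lemma uses the randomness of $c$ instead.

**Lemma 6 (Nearly critical values).** If $c\sim\mathcal N(0,\sigma^2I)$, $0<\sigma\le1$ and $0<\delta\le n^{-1/2}$, then for every $R$,
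$$\mathbb E\,|V_{R,\delta}(c)|\le n^2(C/\sigma)^{r+1}\delta^2 .$$

*Proof.* Translate so that $0\in\operatorname{dom}h$, which only shifts $V_{R,\delta}(c)$. Take $\Pi$ from Definition 2 and let $Y$ be its range. Put $\Psi=f+g_R+\|\Pi\cdot\|^2$. Its conjugate $\varphi$ is convex, 1-Lipschitz and independent of $c$. Choose $x(p)\in\partial\varphi(p)$ for each $p$. Since $\Psi-\frac12\|\Pi\cdot\|^2$ is convex,
$$\Psi(w)-\langle p,w\rangle+\varphi(p)\ge\tfrac12\|\Pi(w-x(p))\|^2\quad\text{for all }w.\tag{7}$$
It follows that, for all $p,p'\in\mathbb R^n$ and $y\in Y$,
$$\begin{aligned}\varphi(p')&\ge\varphi(p)+\langle x(p),p'-p\rangle+\tfrac12\|\Pi(x(p')-x(p))\|^2,\\ \varphi(p+y)&\le\varphi(p)+\langle x(p),y\rangle+\tfrac12\|y\|^2.\end{aligned}\tag{8}$$
In particular, along translates of $Y$ the function $\varphi$ has the 1-Lipschitz gradient $\Pi x(p)$.

*Step 1: a local scale.* Take an orthonormal basis $e_1,\dots,e_n$ whose first $r$ vectors span $Y$. With $\ell=2\sqrt n\,\delta\le2$, set
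$$S_i(p)=\varphi(p+\ell e_i)+\varphi(p-\ell e_i)-2\varphi(p),\qquad\varrho(p)=\delta+\max_i\sqrt{S_i(p)}.$$
Since $0\le S_i\le2\ell$, we have $\delta\le\varrho\le3$. The first inequality in (8) gives
$$\|\Pi(x(p+\ell e_i)+x(p-\ell e_i)-2x(p))\|\le2\sqrt{S_i(p)}.$$
Using (8) again, $S_i(p+y)\le(\sqrt{S_i(p)}+\|y\|)^2$ for $y\in Y$. Thus $\varrho$ is 1-Lipschitz along translates of $Y$.

*Step 2: reduction to dimension $r$.* On the affine space $Y-c$ define
$$\Phi(p)=\tfrac14\|p+c\|^2-\varphi(p).$$
Its gradient in that space, $\nabla\Phi(p)=\frac12(p+c)-\Pi x(p)$, is $\frac32$-Lipschitz.

Suppose $v\in\nabla f(x)+c+\partial g_R(x)$ with $\|v\|\le\delta$, and put $p=2\Pi x-c$. Then $p+v\in\partial\Psi(x)$, so
$$\gamma:=\Psi(x)-\langle p,x\rangle+\varphi(p)=\varphi(p)-\varphi(p+v)+\langle v,x\rangle\le\varphi(p)-2\varphi(p+v)+\varphi(p+2v).$$
The function $B(v')=\varphi(p+v')-\varphi(p)-\langle x(p),v'\rangle$ is convex and nonnegative, and the right side equals $B(2v)-2B(v)$. Since $2v$ lies in the convex hull of the points $\pm\ell e_i$, we get $\gamma\le\max_iS_i(p)\le\varrho(p)^2$.

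Direct substitution gives $F_R(x)=\Phi(p)+\gamma$ and $\nabla\Phi(p)=\Pi(x-x(p))$. By (7), $\gamma\ge0$ and $p$ belongs to
$$Z:=\{p\in Y-c:\ \|\nabla\Phi(p)\|\le2\varrho(p),\ \|p+c\|\le2\}.$$

*Step 3: covering.* Choose a maximal family of disjoint balls in $Y-c$ with centers $p_l\in Z$ and radii $\varrho_l/2$, where $\varrho_l=\varrho(p_l)$. The family is finite. By maximality and Step 1, every $p\in Z$ satisfies $\|p-p_l\|\le2\varrho_l$ and $\varrho(p)\le3\varrho_l$ for some $l$. Then $|\Phi(p)-\Phi(p_l)|\le7\varrho_l^2$, and Step 2 yields $|V_{R,\delta}(c)|\le34\sum_l\varrho_l^2$.

On the $l$th ball we have $\varrho_l/2\le\varrho(p)\le3\varrho_l/2$, $\|\nabla\Phi(p)\|\le6\varrho(p)$ and $\|p+c\|\le4$. Let $b_r$ be the volume of the unit ball of $\mathbb R^r$. Then
$$|V_{R,\delta}(c)|\le\frac{C\,3^r}{b_r}\int_{Y-c}\varrho(p)^{2-r}\,\mathbf 1\big\{\|\nabla\Phi(p)\|\le6\varrho(p),\ \|p+c\|\le4\big\}\,dp.\tag{9}$$
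For $r=0$, the integral means evaluation at the single point $-c$, and $b_0=1$.

*Step 4: averaging.* Split $c$ into the independent parts $c'=\Pi c$ and $c''=c-c'$, and write $p=y-c''$ with $y\in Y$. Given $y$ and $c''$, the quantities $\varrho(p)$ and $\Pi x(p)$ are fixed. The event in (9) confines $c'$ to a ball of radius $12\varrho(p)$. It also requires $\|y+c'\|\le4$, and there the density of $c'$ is at most
$$\bar\pi(y):=(2\pi\sigma^2)^{-r/2}e^{8-\|y\|^2/4},$$
because $\sigma\le1$. Averaging (9) over $c'$ cancels the factor $\varrho^{-r}$:
$$\mathbb E|V_{R,\delta}(c)|\le C\,36^r\int_Y\bar\pi(y)\,\mathbb E\big[\varrho(y-c'')^2\big]\,dy .$$

For $i\le r$, (8) gives $S_i\le\ell^2$. For $i>r$, the integral of $S_i$ along any line parallel to $e_i$ is at most $2\ell^2$, since $\varphi$ is convex and 1-Lipschitz. Hence $\mathbb ES_i(y-c'')\le\ell^2/\sigma$ for every $i$, and $\mathbb E\varrho(y-c'')^2\le10n^2\delta^2/\sigma$. Finally, $\int_Y\bar\pi=e^8(\sqrt2/\sigma)^r$. $\square$

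The last lemma concerns the limit $R\to\infty$.

**Lemma 7.** (a) As $R\to\infty$, the maps $P_R,G_R,W_R$ converge uniformly on bounded sets to the continuous maps $P_\infty,G_\infty,W_\infty$.

(b) Under Slater's condition, on any bounded set they equal their limits for all large $R$.

(c) For almost every $c$, the map $G_\infty$ has finitely many zeros, and at each of them it has an invertible derivative.

*Proof.* (a) Fix $z$. Since $\theta_R(z)\le\theta_\infty(z)$, every cluster point of $P_Rz$ is feasible. Lower semicontinuity then gives $P_Rz\to P_\infty z$ and $\theta_R(z)\to\theta_\infty(z)$. Both families are equi-Lipschitz on bounded sets, so the convergence is uniform there. For $W_R$, use the identity $g_R(P_Rz)=\theta_R(z)-\frac12\|z-P_Rz\|^2$.

(b) There are $s_0>0$ and a polytope $K\subseteq\operatorname{dom}h$ such that $AK-b$ contains the ball of radius $s_0$ about the origin in the span of $A\operatorname{dom}h-b$. The function $h$ is bounded on $K$. Let $\psi=h+\frac12\|\cdot-z\|^2$, and let $y\in\operatorname{dom}h$ have $s=\|Ay-b\|>0$. Choose $w\in K$ with $Aw-b=-s_0(Ay-b)/s$. Then $y'=(s_0y+sw)/(s_0+s)$ is feasible, and
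$$\psi(y')\le\psi(y)+s\,(\psi(w)-\min\psi)/s_0 .$$
The coefficient of $s$ is bounded for bounded $z$. Once $R$ exceeds that bound, $P_Rz$ is feasible and equals $P_\infty z$.

(c) The map $G_\infty-c$ is Lipschitz from $\mathbb R^n$ to itself and does not depend on $c$. By Rademacher's theorem and the area formula [7], it sends the set where its derivative is undefined or singular to a null set. Suppose $-c$ is outside that null set. Then $G_\infty$ has an invertible derivative at each zero, so its zeros are isolated. The zero set is closed and contained in the compact set $Q(\operatorname{dom}h)$, hence finite. $\square$

### 4.2. Main Results

We first check that the method retains the order claimed in [12] on every instance.

**Theorem 1 (Worst case).** For every $c$ and $0<\epsilon\le1$,
$$T(\epsilon)\le C\kappa\big(\epsilon^{-2}+\Delta(c)\,\epsilon^{-1}\big).$$

*Proof.* By Lemmas 4(b) and 5, the epochs completed before $k_\epsilon$ contain at most $\sum_jR_j\le8/\eta_\epsilon^2$ moves. The remaining epoch contains at most $1/\eta_\epsilon^2$ moves before $k_\epsilon$. The sum of $\log R_j$ over all these epochs is at most $C\log(1/\eta_\epsilon)$. Apply Lemma 4(c). $\square$

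**Theorem 2 (Logarithmic iteration complexity).** Let $f,h,A,b$ satisfy Assumptions 1–3, and let $c\sim\mathcal N(0,\sigma^2I)$ with $0<\sigma\le1$. For $0<\epsilon\le1$,
$$\mathbb E\,T(\epsilon)\le\kappa\,n^2\Big(\frac C\sigma\Big)^{r+1}\log\frac{2(n+\Delta(0))}{\epsilon}.$$
Moreover, for Lebesgue-almost every $c$, as $\epsilon\to0$,
$$T(\epsilon)=\mathcal O\big(\log(1/\epsilon)\,(\log\log(1/\epsilon))^2\big).$$

*Proof.* Consider the moves of epoch $j$ with residual in $(\delta/2,\delta]$. To a move from $z$ attach the interval
$$\big(W_{R_j}(z)-\delta^2/128,\ W_{R_j}(z)\big].$$
These intervals are disjoint by (6), and they lie in $V_{R_j,\delta}(c)$ by (2). So there are at most $128|V_{R_j,\delta}(c)|/\delta^2$ such moves.

Every residual in epoch $j$ exceeds $2^{-2^j}$. By Lemma 4(b), at most $Cn$ of them exceed $n^{-1/2}/2$. The number of moves in epoch $j$ is therefore at most
$$M_j(c):=Cn+128\sum_\delta\delta^{-2}|V_{R_j,\delta}(c)|,$$
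where $\delta$ runs over the powers of two in $[2^{-2^j},n^{-1/2}]$. Lemma 6 gives $\mathbb EM_j\le2^jn^2(C/\sigma)^{r+1}$. By Lemmas 4(c) and 5,
$$T(\epsilon)\le C\kappa\sum_{j:\ 2^j\le C\log(1/\eta_\epsilon)}\big(M_j(c)+2^j\big).\tag{10}$$

Let $\rho=(n+\Delta(0))/\epsilon^2$. On the event $\|c\|\le\rho$ we have $\log(1/\eta_\epsilon)\le C\log(2\rho)$, and taking expectations in (10) gives the stated bound. On the complementary event, Theorem 1 gives
$$T(\epsilon)\le C\kappa\|c\|/\epsilon^2\le C\kappa\|c\|^2/n,$$
which contributes at most $C\kappa$ to the expectation.

Finally, $\sum_jM_j/(2^j(j+1)^2)$ has finite expectation. Thus $M_j(c)=\mathcal O(j^22^j)$ for almost every $c$, and (10) gives the last claim. $\square$

The same counting idea shows how rare polynomial behavior is.

**Theorem 3 (Exceptional costs).** Let $0<a\le\min\{2,n\}$. The set of $c$ for which some run has $T(\epsilon)>\epsilon^{-a}$ for arbitrarily small $\epsilon$ has Hausdorff dimension at most $n-a$.

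*Proof.* It suffices to consider $c$ in a fixed ball. Then $\Delta(c)$ is bounded, and by (3) all centers $z$ lie in another fixed ball. Fix $0<a'<a$. Let $X(\epsilon,j,\delta)$ be the set of costs for which epoch $j$ of some run has at least $\epsilon^{-a'}$ moves with residual in $(\delta/2,\delta]$.

Restrict $\epsilon$ and $\delta$ to powers of two. For each $\epsilon$, consider the $\mathcal O(\log^2(1/\epsilon))$ pairs $(j,\delta)$ with $2^j\le C\log(100/\epsilon)$ and $\epsilon/3\le\delta\le4$. By Lemmas 4(c) and 5, for infinitely many $\epsilon$, an exceptional cost belongs to $X(\epsilon,j,\delta)$ for one of these pairs. By Lemma 4(b), this set is empty unless $\delta\le48\epsilon^{a'/2}$.

Take a $\delta$-net of the ball of centers, with $\mathcal O(\delta^{-n})$ points. Suppose two of the counted moves start at points $z,z'$ within $\delta$ of one net point. Then (5) with $w=P_{R_j}z'$ gives $W_{R_j}(z)\le W_{R_j}(z')+18\delta^2$. By (6), each net point therefore accounts for at most $C$ moves.

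Consequently, each $c\in X(\epsilon,j,\delta)$ has at least $\epsilon^{-a'}/C$ net points at which $\|G_{R_j}\|\le3\delta$. Two costs more than $6\delta$ apart share no such point. Hence $X(\epsilon,j,\delta)$ is covered by $\mathcal O(\delta^{-n}\epsilon^{a'})$ balls of radius $6\delta$.

For $n-a'<s<n$, the $s$th powers of these radii, summed over all pairs $(j,\delta)$, total $\mathcal O(\epsilon^{s-n+a'}\log^2(1/\epsilon))$. This is summable over $\epsilon$, so the exceptional set has zero $s$-dimensional Hausdorff measure. Let $s\downarrow n-a'$ and $a'\uparrow a$. $\square$

**Theorem 4 (Global convergence).** Let $f,h,A,b$ satisfy Assumptions 1–3. For almost every $c$ and every $x_0\in\operatorname{dom}h$, the following hold.

(a) The whole sequence $\{x_k\}$ converges to a feasible point $x^*$ with $0\in\nabla f(x^*)+c+\partial g_\infty(x^*)$.

(b) Under Slater's condition, $x^*$ is a KKT point. The distance $\|x_k-x^*\|$ and both KKT errors of $(x_k,\lambda_k)$ are $\mathcal O(q^k)$ for some $q<1$. In particular, $T(\epsilon)=\mathcal O(\log(1/\epsilon))$.

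(c) Under Slater's condition, with probability one there is $\alpha>0$ such that $F(w)\ge F(x^*)+\alpha\|w-x^*\|^2$ for all feasible $w$ near $x^*$.

*Proof.* Fix $c$ as in Lemma 7(c), and write $P,G,W$ for $P_\infty,G_\infty,W_\infty$.

(a) Let $\zeta_j$ be the center at the end of epoch $j$. The last contraction and (4) give
$$\|G_{R_j}(\zeta_j)\|\le204\cdot2^{-2^j}.\tag{11}$$
By Lemma 7(a), $\zeta_j$ approaches the finite zero set of $G$. Hence $W(\zeta_j)=v_j+o(1)$, where the $v_j$ belong to a finite set. The decrease of $W_{R_j}$ during epoch $j$ is nonnegative and equals $v_{j-1}-v_j+o(1)$. So $v_j$ is eventually nonincreasing, hence eventually constant, and the decrease tends to zero.

If there are infinitely many moves, Lemma 4(a) now shows that their residuals and lengths tend to zero. Every cluster point of the centers is then a zero of $G$. Since there are finitely many zeros, the centers converge to one of them, $z^*$. If there are finitely many moves, the final center is a zero $z^*$ by (11).

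The tolerance $\eta$ increases only at moves, where it becomes $t/100$, and it tends to zero at the ends of epochs. Thus $\eta\to0$. By (4), $x_k\to x^*:=Pz^*$, and (2) gives the inclusion.

(b) By Lemma 7(b), from some epoch on we may replace $P_R,G_R,W_R$ by $P,G,W$. Applying (2) at $z^*$ with a large finite $R$, together with the sum rule for $\partial g_R$, shows that $x^*$ is a KKT point.

By Lemma 7(c), and by (5) with $w=x^*$, there is $\beta>0$ such that, near $z^*$,
$$\|G(z)\|\ge\beta\|z-z^*\|,\qquad W(z)-W(z^*)\le2\|z-z^*\|^2.\tag{12}$$
Along the centers, $W$ eventually decreases to $W(z^*)$. Hence, by (6), every late move satisfies
$$\|G(z)\|^2\le32\big(W(z)-W(z^*)\big).\tag{13}$$
By (6) and (12), each late move reduces $W-W(z^*)$ by a fixed factor. The residuals therefore decay geometrically in the number of moves. Residuals up to epoch $j$ exceed $2^{-2^j}$, so there are $\mathcal O(2^j)$ moves up to the end of that epoch. By Lemma 4(c), epoch $j$ ends by iteration $\mathcal O(2^j)$.

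By (11)–(13), every move after epoch $j$ has residual $\mathcal O(2^{-2^j})$. The same bound then holds for $\eta$, $t$ and $\|G(z)\|$ at every primal step from the last step of epoch $j$ onward. At these steps,
$$\|Ay-b\|\le\|y-x^*\|\le\eta+\|G(z)\|/\beta,$$
and the stationarity error is at most $t$. Since $k=\mathcal O(2^j)$ throughout epoch $j+1$, the rate is linear.

(c) The initial center and the outcome of each move have densities. Almost surely none of them is a zero of $G$, so there are infinitely many moves. Fix a zero $z^*$ and let $J=I-G'(z^*)$, the derivative of $Q\circ P$ at $z^*$.

*Suppose the spectral radius of $J$ is less than 1.* In a suitable norm, $Q\circ P$ then contracts distances to $z^*$ in a neighborhood of $z^*$. Applying (6) along its iterates gives
$$W(z)\ge W(z^*)+\beta^2\|z-z^*\|^2/32$$
for $z$ near $z^*$. For feasible $w$ near $x^*$, take $z=Q(w)$ in (5):
$$F(w)\ge F(x^*)+\frac{\beta^2}{32}\|z-z^*\|^2+\frac1{25}\|Pz-w\|^2 .$$
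Since $\|w-x^*\|\le\|Pz-w\|+\|z-z^*\|$, quadratic growth follows.

*Suppose the spectral radius is at least 1.* We show that convergence to $z^*$ has probability zero. The idea that noise excites an unstable direction goes back to Pemantle [20].

The real and imaginary parts of a left eigenvector give a linear map $\Lambda$ onto $\mathbb R$ or $\mathbb R^2$ with $\|\Lambda\|=1$ and $\|\Lambda Jv\|\ge\|\Lambda v\|$ for all $v$. For a move from $z$, choose a unit vector $e$ with $\langle e,\Lambda J(z-z^*)\rangle=\|\Lambda J(z-z^*)\|$, and put $\nu=\Lambda^\top e$. Surjectivity of $\Lambda$ bounds $\|\nu\|$ away from zero. Call the move *favorable* if $\langle\nu,\xi\rangle\ge\|\nu\|/2$. This has a fixed positive conditional probability. Almost surely, for every $N$, strings of $N$ favorable moves occur infinitely often.

If the centers converge to $z^*$, then by (4) and (12) every late move satisfies
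$$z'-z^*=J(z-z^*)+v+t\xi/10,\qquad\|v\|\le t/50+o(\|z-z^*\|)\le t/40 .$$
For a fixed $\gamma>0$, a late favorable move therefore satisfies
$$\|\Lambda(z'-z^*)\|\ge\|\Lambda(z-z^*)\|+\|\nu\|t/40\ge\|\Lambda(z-z^*)\|+\gamma\|z-z^*\| .$$
A string of $N$ such moves multiplies the nonzero distance to $z^*$ by at least $\gamma(1+\gamma)^{N-1}$. But (12), (13) and the monotonicity of $W$ bound this factor by $8/\beta$. For large $N$ this is a contradiction. Since $G$ has finitely many zeros, (c) follows. $\square$

## 5. A Lower Bound

The dependence on $\epsilon$ in Theorem 2 is nearly optimal, even for methods that know $c$ and may use function values. The proof follows the usual pattern of hiding one level of the instance from each successive query [17, 18].

**Theorem 5.** Fix $0<\sigma\le1$. Let $n=m=1$, $A=0$, $b=0$, and let $h$ be the indicator of $[-\frac12,\frac12]$. There is $a_\sigma>0$ such that the following holds for all small $\epsilon$. For every randomized method that always returns an $\epsilon$-KKT solution, there is an $f$ with 1-Lipschitz derivative for which the expected number of evaluations of $(f,f')$, with $c\sim\mathcal N(0,\sigma^2)$, is at least
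$$a_\sigma\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .$$

*Proof.* Condition on $|c|\le1/16$, an event whose probability depends only on $\sigma$. Let $\phi$ be the 1-periodic function with $\phi(0)=0$ whose derivative equals $v$, $\frac12-v$ and $v-1$ on $[0,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1]$, respectively. Let $K$ be a large integer and $M=K^6$. With independent coefficients $s_{l,i}$ uniform on $[-1,1]$, define
$$f_j(x)=\frac{x^2}4+\frac1{4K}\sum_{l=1}^js_{l,\lfloor M^lx\rfloor}\,M^{-2l}\phi(M^lx),\qquad f=f_K .$$
Each $f_j'$ is continuous, vanishes at 0, and has slopes in $[\frac14,\frac34]$.

Let $p_j\in[-\frac14,\frac14]$ be the root of $f_j'+c$. Call the intervals $[iM^{-j},(i+1)M^{-j})$ the cells of level $j$. Since $f_j'=f_{j-1}'$ at their endpoints, $p_j$ and $p_{j-1}$ lie in the same cell of level $j$. Call its coefficient the $j$th *key*.

We may generate the coefficients from an independent background array by successively replacing the keys with fresh uniform variables. The resulting array is still i.i.d. and independent of $c$. Consider the modified run in which query $i$ is answered with only the first $i$ keys replaced. Its $i$th query $q_i$ does not depend on keys $i,\dots,K$. We count the output as a query.

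Given the array, $p_j$ has a density bounded in terms of $\sigma$. Hence, with probability $1-\mathcal O(1/K)$, we have $|\phi'(M^jp_j)|\ge K^{-2}$ for all $1\le j\le K$.

Now fix $i\le j$, and condition on $c$, the background, the method's randomness and the first $j-1$ keys. This determines $q_i$. Suppose two values $s,s'$ of the $j$th key both give
$$|\phi'(M^jp_j)|\ge K^{-2}\quad\text{and}\quad|p_j-q_i|\le M^{-j-1}.$$
Comparing the two root equations gives $|s-s'|M^{-j}K^{-2}/(4K)\le2M^{-j-1}$, that is, $|s-s'|\le8/K^3$. A union bound shows that, with probability $1-\mathcal O(1/K)$,
$$|q_i-p_j|>M^{-j-1}\quad\text{for all }1\le i\le j\le K .$$

On this event, $q_i$ misses the key cells of levels $i+1,\dots,K$. The modified and true runs therefore agree for $K$ queries, and each of these queries has stationarity error greater than $M^{-K-1}/4$. Choose the largest $K$ with $M^{-K-1}/4\ge\epsilon$. Then $K$ is of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. Averaging over the array yields a fixed $f$ with the required property. $\square$

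## 6. Conclusions

For linearly constrained nonconvex composite problems with compact domain, one single-loop method has worst-case complexity $\mathcal O(1/\epsilon^2)$ and smoothed complexity $\mathcal O(\log(1/\epsilon))$, both without a constraint qualification. For almost every cost, its primal iterates converge without a KŁ assumption.

The smoothed bound is exponential in the rank of nonconvexity, and we have not shown that this is necessary. The constants in the almost-everywhere statements depend on the instance, and we do not claim convergence of the multipliers. It also remains open whether the same guarantees can be achieved without storing an $m\times m$ matrix.
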